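\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\Lim}{Lim}

\begin{document}
\title{\textbf{A continuity correction for finite time horizon cancellable options}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper finds the term of order $\sqrt h$ in the error made when a cancellable (game) option is valued by backward induction with a constant time step $h$. The setting is a non-degenerate Black--Scholes market with any number of assets, a payoff which is the maximum of finitely many affine functions, a constant penalty and a finite horizon. The error equals $\cK\sqrt h+o(\sqrt h)$, where $\cK\ge0$ is obtained from an optimal stopping problem for the Gaussian random walk, posed at the point where the writer first cancels. No regularity of the stopping regions is assumed. For out-of-the-money calls and puts, with positive interest, no dividends and a penalty below the at-the-money perpetual American price, $\cK$ is positive exactly when the horizon exceeds a critical value. Its long-horizon limit is identified, and for the call it is given by a formula in the limiting overshoot of the walk.
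\end{abstract}

\noindent\textbf{MSC2020 Classification:} 91A55, 60G40, 60G50, 91G20, 91G60.

\vspace{4pt}
\noindent\textbf{Key words:} Dynkin games, game options, continuity correction, smooth fit, overshoot.

\section{Introduction}
A cancellable option is priced by a Dynkin game between its writer and its holder \cite{Kifer2000}. Martyr \cite{Martyr} solves such games by two-mode optimal switching, derives a backward induction formula from the discretised switching problem, and uses it to follow the prices of cancellable calls and puts as the horizon $T$ grows. The number of dates is held fixed in those experiments, so the step $h$ grows with $T$, and apparent convergence of the call to its perpetual value is reported for only one of the two starting prices. This suggests asking what the backward induction formula adds to the price, and why the answer should depend on the starting point.

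Upper bounds for discretisation errors in Dynkin games are well known. Kifer \cite{Kifer2006} treats binomial trees, and Chassagneux \cite{Chassagneux} treats doubly reflected backward stochastic differential equations (DRBSDEs). Iron and Kifer \cite{IronKifer} obtain errors $O(\sqrt h)$ for two modified trees for the cancellable put, and point to the lack of smooth fit at the writer's boundary as the main difficulty. Exact coefficients are known in related problems with at most one decision maker. For a prescribed barrier the error has order $\sqrt h$ and involves the mean overshoot $-\zeta(1/2)/\sqrt{2\pi}$ of the Gaussian random walk \cite{Siegmund,BGK,GobetMenozzi}. For optimal stopping with smooth fit it has order $h$. The coefficient was found by Dupuis and Wang \cite{DupuisWang} for perpetual one-dimensional problems, and by formal asymptotics for the Bermudan put in \cite{Howison}. A loss of half an order at a kink of the payoff has been found for the penalty method in \cite{HRW}. We are not aware of an earlier result which identifies the coefficient for a game.

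This paper does so for convex piecewise affine payoffs in a Black--Scholes market of any dimension. The class contains calls, puts, basket and spread options, and calls on the maximum of several assets. If $V_0$ is the value of the game and $V^h_0$ is the output of the backward induction, then (Theorem~\ref{thm:main})
\[
V^h_0=V_0+\sqrt h\;\E\bigl[c(\alpha_-,\alpha_+,\kappa)\one_{\{\sigma^*<\hat\tau\}}\bigr]+o(\sqrt h),
\]
unless cancelling at time $0$ is optimal, in which case the error is $O(h)$. Here $\sigma^*$ is the first time at which cancellation is optimal and $\hat\tau$ is the time beyond which the holder cannot delay without loss. The numbers $\alpha_\pm$ measure the failure of smooth fit on the two sides of the cancellation point, and $\kappa$ measures the kink of the value function there. The function $c$ does not depend on the model. In contrast with the barrier correction it is non-linear, because the writer can cancel shortly before reaching the kink in order to avoid overshooting it.

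The paper is arranged as follows. Section~\ref{sec:prelim} describes the game and the scheme. Section~\ref{sec:walk} constructs $c$ and evaluates it when $\alpha_+=0$. Section~\ref{sec:local} proves that the slopes $\alpha_\pm$ exist, and Section~\ref{sec:main} proves the expansion. Section~\ref{sec:dependence} gives conditions under which the order $\sqrt h$ is attained and studies the dependence on the horizon. Section~\ref{sec:example} returns to the parameters of \cite{Martyr}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation and assumptions}
Let $B$ be a $d$-dimensional Brownian motion with its completed natural filtration $(\mathcal F_t)$. The following is in force throughout.

\begin{assumption}\label{ass}
The asset prices satisfy
\[
dS^i_t=S^i_t\Bigl(\mu_i\,dt+\sum_j\rho_{ij}\,dB^j_t\Bigr),\qquad S_0\in(0,\infty)^d,
\]
with constant coefficients and $\rho$ invertible. The payoff $G$ is the maximum of finitely many affine functions. The interest rate $r\ge0$, the penalty $\delta>0$ and the horizon $T\in(0,\infty)$ are constants.
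\end{assumption}

Fix a finite family of distinct hyperplanes, with union $\Sigma$, such that $G$ is locally affine off $\Sigma$. A point is \emph{regular} if it lies on at most one of them. In logarithmic coordinates $S$ is a non-degenerate Brownian motion with drift, and the other points lie in finitely many smooth submanifolds of codimension two. These are polar, so almost surely $S_t$ is regular for all $t>0$.

Put $w(x)=1+|x|$ and $w^*=\sup_{t\le T}w(S_t)\in L^2$. The letter $C$ denotes constants depending only on the data in Assumption~\ref{ass}, unless the context is local. We use the convention $\inf\emptyset=\infty$.

\subsection{The Dynkin game}
All amounts are discounted to time $0$. The barriers are
\[
L(t,x)=e^{-rt}G(x),\qquad U(t,x)=e^{-rt}(G(x)+\delta),
\]
and we abbreviate $L(t,S_t)$ to $L_t$, and likewise for other functions. Given $S_t=x$, the writer chooses a stopping time $\sigma\in[t,T]$ to minimise, and the holder chooses $\tau\in[t,T]$ to maximise,
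\[
\E\bigl[U_\sigma\one_{\{\sigma<\tau\}}+L_\tau\one_{\{\tau\le\sigma\}}\bigr].
\]
By Tanaka's formula,
\begin{equation}\label{eq:tanaka}
dL_t=d(\text{martingale})+\beta_t\,dt+d\Lambda_t,\qquad |\beta_t|\le Cw(S_t),
\end{equation}
where $\Lambda$ is continuous, increasing, square integrable, and constant while $S\notin\Sigma$. In particular Mokobodzki's condition holds.

We use the following facts from the theory of DRBSDEs \cite{CK,HH}. The game has a value $v(t,x)$, which is continuous and satisfies $L\le v\le U$ and $v(T,\cdot)=L(T,\cdot)$. From any starting point, $V_t\coloneqq v(t,S_t)$ satisfies
\begin{equation}\label{eq:decomp}
dV_t=d(\text{martingale})+dA^0_t-dA^1_t .
\end{equation}
The processes $A^0,A^1$ are continuous, increasing and start from zero. The first grows only when $V=U$ and the second only when $V=L$. In the language of \cite{Martyr}, they are the compensators of the two switching values. Define
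\[
u=U-v,\qquad \sigma^*=\inf\{t\le T\colon u_t=0\},\qquad \hat\tau=\inf\{t\colon A^1_t>0\}\wedge T .
\]
Then $V_{\hat\tau}=L_{\hat\tau}$, so $\sigma^*\ne\hat\tau$. Since $u(T,\cdot)>0$, either $\sigma^*<T$ or $\sigma^*=\infty$.

\begin{lemma}\label{lem:LS}
We have
\begin{equation}\label{eq:LS}
dA^1_t\le\beta_t^-\,dt,\qquad dA^0_t\le(\beta_t-r\delta e^{-rt})^+\,dt+d\Lambda_t .
\end{equation}
Moreover, for every stopping time $\vartheta\le T$ and $h>0$,
\begin{gather}
\E\bigl[A^0_{(\vartheta+h)\wedge T}-A^0_\vartheta\bigm|\mathcal F_\vartheta\bigr]\le C\sqrt h\,w(S_\vartheta),\label{eq:Abound}\\
|v(t,x)-v(t',x')|\le C\bigl(|x-x'|+w(x)|t-t'|^{1/2}\bigr).\label{eq:lip}
\end{gather}
\end{lemma}
\begin{proof}
The first part is the local time argument of \cite{EKPPQ}. If $X\ge0$ is a continuous semimartingale with finite variation part $F$, then $\one_{\{X=0\}}dF$ is half the local time measure of $X$ at zero, and so is non-negative. Taking $X=V-L$ and $X=U-V$ gives \eqref{eq:LS}.

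As $G$ is Lipschitz, \eqref{eq:tanaka} shows that $\Lambda$ satisfies the bound \eqref{eq:Abound}, and hence so does $A^0$. The Lipschitz bound in $x$ follows by using the same stopping times from both starting points. For $t<t'$ we have $v(t,x)=\E[v(t',S_{t'})-A^0_{t'}+A^1_{t'}]$, which now gives the bound in time.
\end{proof}

\subsection{The backward induction formula}
Let $h=T/M$ with $M$ a positive integer. The \emph{dates} are $0,h,\dots,T$, and $\lceil t\rceil$ denotes the first date not before $t$. The scheme of \cite{Kifer2000,Martyr} is $v^h(T,\cdot)=L(T,\cdot)$ and
\begin{equation}\label{eq:scheme}
v^h(t,x)=\min\Bigl(U(t,x),\max\bigl(L(t,x),\E[v^h(t+h,S_{t+h})\mid S_t=x]\bigr)\Bigr).
\end{equation}
Conditional expectations are taken to be exact. Write $V^h_0=v^h(0,S_0)$ and
\[
e^h=(v^h-v)/\sqrt h .
\]
Let $\sigma^h$ be the first date with $v^h_t=U_t$, and let $\tau^h\le T$ be the first date with $v^h_t=L_t$. By \eqref{eq:scheme}, the sequence $v^h_t$ is a supermartingale up to $\sigma^h$ and a submartingale up to $\tau^h$.

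\begin{lemma}\label{lem:compare}
Start from $(t,x)$, where $t$ is a date, and let $\nu\in[t,T]$ be a stopping time with values in the dates. Then
\begin{align}
e^h(t,x)&\le\E\bigl[(e^h_\nu-A^1_\nu/\sqrt h)^+\bigr]+\E[A^0_\nu]/\sqrt h,\label{eq:upper}\\
e^h(t,x)&\ge\E\bigl[e^h_{\nu\wedge\sigma^h}\one_{\{\nu\wedge\sigma^h<\hat\tau\}}\bigr]-C\sqrt h\,w(x).\label{eq:lower}
\end{align}
Consequently there is a constant $C_0$ such that
\begin{equation}\label{eq:apriori}
-C_0\sqrt h\,w(x)\le e^h(t,x)\le C_0\,w(x).
\end{equation}
\end{lemma}
\begin{proof}
By the submartingale property and \eqref{eq:decomp},
\[
e^h(t,x)\le\E\bigl[e^h_{\nu\wedge\tau^h}+(A^0_{\nu\wedge\tau^h}-A^1_{\nu\wedge\tau^h})/\sqrt h\bigr].
\]
Since $e^h_{\tau^h}\le0$, this implies \eqref{eq:upper}.

Next put $\nu'=\nu\wedge\sigma^h$. As $\nu'$ is a date, $\nu'<\hat\tau$ is equivalent to $\nu'<\lceil\hat\tau\rceil$. The supermartingale property and $v^h\ge L$ give
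\[
v^h(t,x)\ge\E\bigl[v^h_{\nu'}\one_{\{\nu'<\hat\tau\}}+L_{\lceil\hat\tau\rceil}\one_{\{\hat\tau\le\nu'\}}\bigr].
\]
By \eqref{eq:tanaka}, $\E[L_{\lceil\hat\tau\rceil}\mid\mathcal F_{\hat\tau}]\ge V_{\hat\tau}-Chw(S_{\hat\tau})$. By \eqref{eq:decomp}, $\E[V_{\nu'\wedge\hat\tau}]\ge v(t,x)$. Together these prove \eqref{eq:lower}.

For the lower bound in \eqref{eq:apriori}, take $\nu=T$ and note that $e^h_{\sigma^h}\ge0$. For the upper bound, take $\nu=\lceil\sigma^*\wedge T\rceil$, note that $\sqrt h\,e^h_\nu\le u_\nu\one_{\{\sigma^*<\infty\}}$, and use \eqref{eq:Abound} and \eqref{eq:lip}.
\end{proof}

\section{A stopping problem for the Gaussian random walk}\label{sec:walk}
\subsection{The universal function}
Let $W$ be a random walk on $\mathbb R$ whose steps have the law of a standard normal variable $Z$. Write
\[
Pg(y)=\E g(y+Z),\qquad k(y)=\E|y+Z|-|y|>0 .
\]
The sequence $2W_n^+-\sum_{j<n}k(W_j)$ is a martingale. Let $H$ be the first ascending ladder height, and let $R$ have density $\PP(H>x)/\E H$ on $(0,\infty)$. By the renewal theorem, the overshoot of $W$ above a fixed level converges in law to $R$ as $W_0\to-\infty$ \cite{Feller}. Every overshoot is stochastically smaller than $|Z|$, because the normal tail is log-concave. It is classical that $\E H=1/\sqrt2$ and $\E R=-\zeta(1/2)/\sqrt{2\pi}\approx0.5826$ \cite{Siegmund}.

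Given $\alpha_-,\alpha_+,\kappa\ge0$, put $J=\alpha_-+\alpha_++2\kappa$ and $\chi(y)=\alpha_-y^-+\alpha_+y^+$, and define
\begin{equation}\label{eq:cell}
f(y)=\inf_N\E_y\Bigl[\chi(W_N)+\kappa\sum_{j<N}k(W_j)\Bigr],\qquad \cT g=\min(\chi,\kappa k+Pg).
\end{equation}
The infimum is over almost surely finite stopping times $N\ge0$. Since $k(y)$ is the expected local time at zero of a Brownian motion during one unit of time, \eqref{eq:cell} asks for a Brownian motion to be stopped near zero at an integer time, with a charge for the local time spent in waiting.

\begin{proposition}\label{prop:cell}
The function $f$ is continuous, with $0\le f\le J$ and $f=\cT f$. For every constant $a\ge0$ we have $\cT^na\to f$ pointwise. The limit
\[
c(\alpha_-,\alpha_+,\kappa)\coloneqq\lim_{y\to-\infty}f(y)
\]
exists. The function $c$ is concave, positively homogeneous and non-decreasing in each argument, and it is positive if and only if $\alpha_-\kappa>0$.
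\end{proposition}
\begin{proof}
For $y<0$, stop on first entering $[0,\infty)$. By the martingale above, the cost is $(\alpha_++2\kappa)\E_yW_N\le J$. The case $y>0$ is symmetric, and $f(0)=0$.

The function $\cT^na$ is the value of the problem in which the cost $a$ replaces $\chi$ at a final time $n$. Using $N\wedge n$ in that problem shows that $\limsup_n\cT^na\le f$. The functions $\cT^n0$ therefore increase to some $f_\infty\le f$, and $f_\infty=\cT f_\infty$. If $\kappa=0$, then $f=0$ by recurrence. If $\kappa>0$, let $N$ be the entry time of $\{f_\infty=\chi\}$. Then
\[
f_\infty(y)\ge\E_y\Bigl[\chi(W_N)\one_{\{N<n\}}+\kappa\sum_{j<N\wedge n}k(W_j)\Bigr].
\]
Recurrence gives $\sum_jk(W_j)=\infty$, so $N$ is finite and $f_\infty\ge f$. In both cases $f_\infty=f$. This proves the convergence, and continuity follows from $f=\cT f$.

If $\alpha_-\kappa=0$, then $f=0$ on $(-\infty,0]$ and $c=0$. Otherwise choose $l>J/\alpha_-$. On $(-\infty,-l)$ we have $f<\chi$, so $g(y)=f(y)+2\kappa y^+$ satisfies $g=Pg$ there. For $y<-l$ it follows that $f(y)=\E_yg(W_N)$, where $N$ is the entry time of $[-l,\infty)$. This converges to $\E g(R-l)$. The limit is positive, since $f=\cT f$ forces $f>0$ on $(-\infty,0)$. The remaining properties hold because $f(y)$ is an infimum of non-decreasing linear functions of the parameters.
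\end{proof}

\subsection{The one-sided case}
For $p\in[0,1]$ define
\begin{equation}\label{eq:Psi}
\Psi(p)=\inf_{q\ge0}\E\bigl[p(q-R)^++(1-p)(R-q)^+\bigr].
\end{equation}
For $0<p<1$ the infimum is attained where $\PP(R>q)=p$. The use of ladder variables in the next proof follows a long tradition in optimal stopping; see \cite{DLT,LinYao}.

\begin{proposition}\label{prop:onesided}
For $0\le p\le1$ we have $c(p,0,\frac{1-p}2)=\Psi(p)$. More generally, if $\alpha_-+2\kappa>0$, then
\begin{equation}\label{eq:sandwich}
(\alpha_-+2\kappa)\,\Psi\Bigl(\frac{\alpha_-}{\alpha_-+2\kappa}\Bigr)\le c(\alpha_-,\alpha_+,\kappa)\le J\,\Psi\Bigl(\frac{\alpha_-}{J}\Bigr).
\end{equation}
\end{proposition}
\begin{proof}
Both sides of the identity vanish if $p\in\{0,1\}$, so let $0<p<1$ and $\PP(R>q)=p$. Put $F(y)=py^-+(1-p)y^+$ and $m(y)=\E F(y+R)$. The function $m$ is convex with $m'(-q)=0$. Let $g(y)=\E_yF(W_N)$, where $N$ is the entry time of $[-q,\infty)$, and write $\mathsf H_\pm g(y)=\E g(y\pm H)$. Then
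\[
\mathsf H_+F-F=\int_0^\infty F'(\cdot+x)\PP(H>x)\,dx=\E H\cdot m'.
\]
Since $m'\le0$ below $-q$, summing this identity along the ladder points below $-q$ gives $g\le F$.

We have $g=F$ on $[-q,\infty)$ and $g=\mathsf H_+g=Pg$ on $(-\infty,-q)$. Hence $\mathsf H_+g-g=\E H\cdot(m')^+$ on the whole line. The Wiener--Hopf factorisation $I-P=(I-\mathsf H_-)(I-\mathsf H_+)$ \cite[Chapter XII]{Feller} now gives
\[
Pg-g=\E H\cdot(I-\mathsf H_-)(m')^+\ge0,
\]
because $(m')^+$ is non-decreasing. Thus $g=\min(F,Pg)$. Equivalently, $g(y)-(1-p)y^+$ is a fixed point of $\cT$. It is bounded and non-negative, so it lies between $\cT^n0$ and $\cT^na$ for some constant $a$ and all $n$, and therefore equals $f$. Its limit at $-\infty$ is $m(-q)=\Psi(p)$.

The lower bound in \eqref{eq:sandwich} follows by monotonicity in $\alpha_+$ and homogeneity. For the upper bound, take any $q\ge0$ and start below $-q$. Stopping on entry to $[-q,\infty)$ costs $\E_y[\alpha_-W_N^-+(\alpha_++2\kappa)W_N^+]$. Let $y\to-\infty$ and optimise over $q$.
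\end{proof}

\section{The game's value near a cancellation point}\label{sec:local}
This section shows that $u$ has one-sided slopes at every zero $(t_0,x_0)$ with $0<t_0<T$ and $x_0$ regular. The argument adapts the proof of linear boundary behaviour for non-negative harmonic and caloric functions \cite{CS}. Much finer regularity is known for the parabolic Signorini problem \cite{DGPT}. Here, however, contact may occur both on and off the hyperplane, so we give a direct proof of what is needed.

\subsection{Rescaling and barriers}
Fix $z_0=(t_0,x_0)$ with $0<t_0<T$ and $x_0$ regular. Choose a matrix $Q$ with
\[
QQ^{\top}=\operatorname{diag}(x_0)\rho\rho^{\top}\operatorname{diag}(x_0)
\]
such that, in the coordinates $x=x_0+Qy$, the hyperplane $\Pi\subset\Sigma$ through $x_0$ (if there is one) is $\{y_1=0\}$. In that case $y_1$ is determined up to sign. Near $x_0$,
\[
e^{-rt_0}G(x)=\text{an affine function}+\tfrac12J|y_1|
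\]
for some $J\ge0$, with $J=0$ if $x_0\notin\Sigma$. For $\lambda>0$ put
\[
u^\lambda(s,y)=\lambda^{-1}e^{r\lambda^2s}\,u(t_0+\lambda^2s,x_0+\lambda Qy),\qquad g^\lambda=\tfrac12J|y_1|-u^\lambda ,
\]
and $Y_s=\lambda^{-1}Q^{-1}(S_{t_0+\lambda^2s}-x_0)$. On any bounded set of $(s,y)$, the diffusion $Y$ has drift $O(\lambda)$ and diffusion matrix $I+O(\lambda)$. On such a set, \eqref{eq:tanaka}--\eqref{eq:LS} give the following for small $\lambda$ and any starting point.
\begin{enumerate}
\item[(a)] While $Y$ stays off $\{y_1=0\}$, the process $u^\lambda(s,Y_s)$ is a martingale plus a drift of rate $O(\lambda)$.
\item[(b)] The process $g^\lambda(s,Y_s)$ is a martingale, plus a drift of rate $O(\lambda)$, plus an increasing process which is constant while $u^\lambda>0$.
\end{enumerate}
The implied constants are uniform over bounded ranges of $\delta$.

Let $\cB_n=\{|s|\le n,\ |y|\le n\}$, $\cC=[0,1]\times\{|y|\le1\}$ and $\cC^+=\cC\cap\{y_1\ge0\}$. The \emph{far boundary} of $\cC$ is the part where $s=1$ or $|y|=1$. Put
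\[
b=\frac1{2d+2},\qquad \pi(s,y)=y_1^2-b(s+|y|^2).
\]
Then $(\partial_s+\frac12\Delta)\pi=\frac12$. Moreover $\pi\le|y_1|$ on $\cC$, $\pi\le|y_1|-b$ on the far boundary, and $\pi\ge0$ on the $y_1$-axis at time $0$.

\begin{lemma}\label{lem:barrier}
In each of the following statements, fix the parameters and take $\lambda$ sufficiently small.
\begin{enumerate}
\item[(i)] Let $a\ge0$ and $\varepsilon>0$. If $z\in\cB_1\cap\{y_1=0\}$ and $u^\lambda\ge ay_1-\varepsilon b$ on $z+\cC^+$, then
\[
u^\lambda\ge(a-\varepsilon)y_1+\varepsilon\pi(\cdot-z)\quad\text{on }z+\cC^+ .
\]
The same holds with the sign of $y_1$ reversed.
\item[(ii)] Let $a_\pm\ge0$ and $\varepsilon=(J-a_--a_+)/4>0$, and write $\chi_a=a_-y_1^-+a_+y_1^+$. If $u^\lambda\le\chi_a+\varepsilon b$ on $\cB_2$, then $u^\lambda\le\chi_a+\varepsilon|y_1|$ on $\cB_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By (a), the left side minus the right side is a supermartingale along $(s,Y_s)$ until this process reaches $\{y_1=0\}$ or the far boundary of $z+\cC$. The difference is non-negative on both sets.

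(ii) Let $z\in\cB_1\cap\{y_1=0\}$ and consider, on $z+\cC$,
\[
u^\lambda-\chi_a-\varepsilon|y_1|+\varepsilon\pi(\cdot-z)
=-g^\lambda+\tfrac12(a_--a_+)y_1+\varepsilon|y_1|+\varepsilon\pi(\cdot-z).
\]
By (b) and the right-hand expression, this is a submartingale along $(s,Y_s)$ until $u^\lambda$ vanishes or the far boundary is reached. By the left-hand expression, it is non-positive at that time. It is therefore non-positive on $z+\cC$. Given a point of $\cB_1$, take $z$ to be its projection on $\{y_1=0\}$, so that the term in $\pi$ is non-negative at that point.
\end{proof}

\subsection{Existence of the slopes}
\begin{proposition}\label{prop:slopes}
Suppose $u(z_0)=0$. There are $\alpha_\pm\ge0$, with $\kappa\coloneqq(J-\alpha_--\alpha_+)/2\ge0$, such that
\[
u^\lambda(s,y)\to\chi(y_1)=\alpha_-y_1^-+\alpha_+y_1^+
\]
locally uniformly on $\mathbb R\times\mathbb R^d$ as $\lambda\to0$. Furthermore:
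\begin{enumerate}
\item[(i)] if $\alpha_->0$, then near $z_0$ and on the side $y_1<0$, the function $u(t,x)$ is at least a positive multiple of $\operatorname{dist}(x,\Pi)$;
\item[(ii)] if $\kappa>0$, then $u$ vanishes on a neighbourhood of $z_0$ in $(0,T)\times\Pi$.
\end{enumerate}
\end{proposition}
\begin{proof}
By \eqref{eq:lip}, every sequence $\lambda\to0$ has a subsequence along which $u^\lambda$ converges locally uniformly. Call any such limit $\varphi$ a \emph{blow-up}. Blow-ups are non-negative, vanish at the origin, and have a common Lipschitz constant for the distance $|y-y'|+|s-s'|^{1/2}$.

Properties (a) and (b) yield differential inequalities in the viscosity sense, and these pass to locally uniform limits. Thus, for the operator $\partial_s+\frac12\Delta$, the function $\varphi$ is caloric off $\{y_1=0\}$, while $\frac12J|y_1|-\varphi$ is subcaloric everywhere and caloric on $\{\varphi>0\}$.

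\emph{Step 1: times $s\ge0$.} Define
\[
m(\varphi)=\lim_{\varrho\downarrow0}\ \inf\{\varphi(s,y)/y_1\colon 0\le s\le\varrho^2,\ |y|\le\varrho,\ y_1>0\},\qquad \alpha_+=\sup_\varphi m(\varphi)<\infty .
\]
Let $0\le a<m(\varphi)$ and $\varepsilon>0$. Since $u^{\varrho\lambda}(s,y)=\varrho^{-1}u^\lambda(\varrho^2s,\varrho y)$, a rescaled blow-up is again a blow-up, so we may assume $\varphi\ge ay_1$ on $\cC^+$. Lemma~\ref{lem:barrier}(i) then gives $u^\lambda\ge(a-\varepsilon)y_1+\varepsilon\pi$ on $\cC^+$ for one fixed $\lambda$. Rescale this inequality by $\varrho\to0$. The term in $\pi$ disappears, and we find that \emph{every} blow-up $\psi$ satisfies $\psi\ge(a-\varepsilon)y_1$ on $\{s\ge0,\ y_1\ge0\}$. Hence $\psi\ge\alpha_+y_1$ there.

Suppose the non-negative caloric function $\psi-\alpha_+y_1$ were positive at a point with $y_1>0$ and $s=s_1>0$. For $0\le s<s_1$ it dominates the integral of its values at time $s_1$ against the heat kernel of the half-space. That kernel, from $y$ to $y'$, is the free kernel multiplied by $1-\exp(-2y_1y_1'/(s_1-s))$. It follows that $\psi-\alpha_+y_1\ge\varepsilon'y_1$ near the origin for some $\varepsilon'>0$. Then $m(\psi)>\alpha_+$, which is impossible.

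Thus $\psi=\alpha_+y_1$ on $\{s\ge0,\ y_1\ge0\}$. The other side gives $\alpha_-$ in the same way. The function $\frac12J|y_1|-\chi(y_1)$ is subcaloric for $s>0$, hence convex, and so $\kappa\ge0$.

\emph{Step 2: times $s<0$.} Run a space-time Brownian motion from $(s,y)$. First stop it at time $0$ or on reaching $\{y_1=0\}$. Up to this time $\psi-\chi$ is a martingale, and its final value is non-negative. Hence $\psi\ge\chi$.

Next stop it at time $0$ or on reaching $\{\psi=0\}$. Up to this time
\[
\psi-\chi=-\bigl(\tfrac12J|y_1|-\psi\bigr)+\tfrac12(\alpha_--\alpha_+)y_1+\kappa|y_1|
\]
is a submartingale, and its final value is non-positive. Hence $\psi\le\chi$. All blow-ups equal $\chi$, which proves the convergence.

\emph{Step 3.} For (i), apply the reversed form of Lemma~\ref{lem:barrier}(i), with $a=\alpha_-$ and $\varepsilon=a/2$, at every $z\in\cB_1\cap\{y_1=0\}$. For one small $\lambda$ this gives $u^\lambda\ge\frac12\alpha_-y_1^-$ on $\cB_1$. For (ii), apply Lemma~\ref{lem:barrier}(ii) with $a_\pm=\alpha_\pm$.
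\end{proof}

\section{Existence of the continuity correction}\label{sec:main}
\subsection{The scheme near a cancellation point}
We first show that problem \eqref{eq:cell} describes the error on the scale of a single step. The use of upper and lower limits of a monotone scheme is in the spirit of \cite{BS}.

\begin{lemma}\label{lem:inner}
In the setting of Proposition~\ref{prop:slopes}, let $f$ be the function \eqref{eq:cell} with parameters $(\alpha_-,\alpha_+,\kappa)$. For each $n$, as $h\to0$,
\[
\sup\bigl\{|e^h(t,x_0+\sqrt h\,Qy)-f(y_1)|\colon t\text{ a date},\ |t-t_0|\le nh,\ |y|\le n\bigr\}\to0 .
\]
\end{lemma}
\begin{proof}
Consider any sequence $h\to0$, with times $t^h=t_0+O(h)$ and points $x^h=x_0+\sqrt h\,Qy^h$ such that $y^h\to y$. Let $X^h$ be the state after time $h$ when starting from $x^h$. These states can be built from one standard normal vector $\mathbf Z$ in such a way that $Q^{-1}(X^h-x_0)/\sqrt h\to y+\mathbf Z$, with an integrable dominating variable.

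By Proposition~\ref{prop:slopes}, the function $(v-v(z_0))/\sqrt h$ converges, in the rescaled variables, to a linear function of $y$ plus $\kappa|y_1|$. Using \eqref{eq:lip} for domination, we obtain
\begin{equation}\label{eq:consistency}
\frac{u(t^h,x^h)}{\sqrt h}\to\chi(y_1),\qquad \frac{\E v(t^h+h,X^h)-v(t^h,x^h)}{\sqrt h}\to\kappa k(y_1).
\end{equation}

Now let the $t^h$ be dates. Since $v(z_0)>L(z_0)$, \eqref{eq:apriori} gives $v^h>L$ at $(t^h,x^h)$ for small $h$. The scheme then reads
\[
e^h(t^h,x^h)=\min\Bigl(\frac{u(t^h,x^h)}{\sqrt h},\ \frac{\E v(t^h+h,X^h)-v(t^h,x^h)}{\sqrt h}+\E e^h(t^h+h,X^h)\Bigr).
\]
Put $a=C_0w(x_0)$. We claim that, for every $j\ge0$ and every sequence as above,
\[
(\cT^j0)(y_1)\le\liminf e^h(t^h,x^h)\le\limsup e^h(t^h,x^h)\le(\cT^ja)(y_1).
\]
For $j=0$ this is \eqref{eq:apriori}. If it holds for $j$, apply it to $(t^h+h,X^h)$ for each value of $\mathbf Z$. Fatou's lemma, which \eqref{eq:apriori} justifies in both directions, and \eqref{eq:consistency} then give it for $j+1$.

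Letting $j\to\infty$ and using Proposition~\ref{prop:cell}, we get $e^h(t^h,x^h)\to f(y_1)$. The uniform statement follows by compactness and the continuity of $f$.
\end{proof}

\subsection{The expansion of the value}
Let $\cO$ be the set of points $(t,x)$ such that $0<t<T$, $x$ is a regular point of a hyperplane $\Pi\subset\Sigma$, and $u$ vanishes on a neighbourhood of $(t,x)$ in $(0,T)\times\Pi$.

Suppose $u(0,S_0)>0$. On $\{\sigma^*<\infty\}$, Proposition~\ref{prop:slopes} applies almost surely at $z^*=(\sigma^*,S_{\sigma^*})$. It gives parameters $(\alpha^*_-,\alpha^*_+,\kappa^*)$, which are measurable as limits of difference quotients. If $z^*\in\cO$, the path avoids $\Pi$ on some interval $(\sigma^*-\varepsilon,\sigma^*)$, and \emph{we choose the sign of $y_1$ so that it arrives from the side $y_1<0$}. If $z^*\notin\cO$, then $\kappa^*=0$ by Proposition~\ref{prop:slopes}(ii), and the sign is immaterial. Put
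\[
c^*=c(\alpha^*_-,\alpha^*_+,\kappa^*)\ \text{ on }\{\sigma^*<\infty\},\qquad c^*=0\ \text{ on }\{\sigma^*=\infty\}.
\]
Since $c\le J$, we have $0\le c^*\le Cw^*$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold. If $u(0,S_0)=0$, then $V^h_0=V_0+O(h)$. If $u(0,S_0)>0$, then as $h=T/M\to0$,
\begin{equation}\label{eq:main}
V^h_0=V_0+\cK\sqrt h+o(\sqrt h),\qquad \cK=\E\bigl[c^*\one_{\{\sigma^*<\hat\tau\}}\bigr].
\end{equation}
In the second case, $\cK>0$ if and only if $\PP(\sigma^*<\hat\tau,\ \alpha^*_-\kappa^*>0)>0$.
\end{theorem}
\begin{proof}
The first assertion follows from \eqref{eq:apriori} and $v^h\le U$. The last follows from Proposition~\ref{prop:cell}. To prove \eqref{eq:main}, we apply Lemma~\ref{lem:compare} at a suitable date close to $\sigma^*$.

\emph{Step 1: the stopping time.} Let $F$ run through an increasing sequence of compact subsets of $\cO$ whose relative interiors $F^\circ$ cover $\cO$. For $\ell>0$ define
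\[
\eta=\inf\bigl\{t\le T\colon\operatorname{dist}((t,S_t),F)\le\ell\sqrt h\bigr\},\qquad \nu=\lceil\eta\wedge\sigma^*\wedge T\rceil ,
\]
with the Euclidean distance in $\mathbb R^{1+d}$. Write $\Lim$ for the iterated upper limit in which first $h\to0$, then $\ell\to\infty$, and finally $F\uparrow\cO$.

Fix $F$ and $\ell$. The path does not meet the compact set $F$ before $\sigma^*$. Hence, as $h\to0$, both $\eta\wedge\sigma^*$ and $\nu$ tend to $\sigma^*$ on $\{\sigma^*<\infty\}$, while $\nu=T$ eventually on $\{\sigma^*=\infty\}$. We also claim that
\begin{equation}\label{eq:tight}
(\nu-\sigma^*)/h\quad\text{and}\quad(S_\nu-S_{\sigma^*})/\sqrt h\quad\text{are tight on }\{\sigma^*<\infty\}.
\end{equation}
This is clear on $\{\sigma^*\le\eta\}$. On $\{\eta<\sigma^*\}$, the point $(\eta,S_\eta)$ is within $\ell\sqrt h$ of a point of $F$, lying on some $(0,T)\times\Pi$. By the strong Markov property, $(S_{\eta+hs}-S_\eta)/\sqrt h$ is asymptotically a non-degenerate Brownian motion, uniformly over such starting points. Therefore $S$ meets $\Pi$ within time $nh$, having moved at most $n\sqrt h$, with a probability that tends to one as first $h\to0$ and then $n\to\infty$. For small $h$ the meeting point belongs to $\cO$, because $F$ is compact and $\cO$ is relatively open. So $\sigma^*$ has occurred by then, and \eqref{eq:tight} follows.

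\emph{Step 2: two limits.} We show that
\begin{equation}\label{eq:twolimits}
\Lim\E|e^h_\nu-c^*|=0,\qquad \Lim\E[A^0_\nu]/\sqrt h=0 .
\end{equation}
All the variables whose limits are taken below are bounded by $Cw^*$. The event $\{z^*\in\cO\setminus F^\circ\}$ may therefore be discarded, since its probability tends to zero as $F\uparrow\cO$. On $\{\sigma^*=\infty\}$ we have $A^0_T=0$, and eventually $e^h_\nu=0=c^*$.

Let $f^*$ be the function \eqref{eq:cell} belonging to $z^*$, and let $y_1(x)$ be the coordinate at $z^*$. Lemma~\ref{lem:inner}, applied for each value of $z^*$, and \eqref{eq:tight} give
\[
e^h_\nu-f^*\bigl(y_1(S_\nu)/\sqrt h\bigr)\to0\quad\text{in probability on }\{\sigma^*<\infty\}.
\]
If $z^*\notin\cO$, then $f^*=0=c^*$. If $z^*\in F^\circ$, then near $z^*$ the distance to $F$ equals the distance of $x$ to $\Pi$. For small $h$ it follows that $y_1(S_\eta)/\sqrt h=-\ell\,|\nabla y_1|$, where $|\nabla y_1|>0$ depends only on $z^*$. Moreover
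\begin{equation}\label{eq:onestep}
\E\Bigl[\one_{\{\eta<\infty\}}\sup_{\eta\le t\le\eta+h}|S_t-S_\eta|^2\Bigr]\le Ch,
\end{equation}
with $C$ independent of $\ell$ and $F$. As $f^*(-\infty)=c^*$, the first limit in \eqref{eq:twolimits} follows.

For the second, $A^0$ vanishes up to $\sigma^*$ and $\nu\le\sigma^*+h$. Hence
\[
\E[A^0_\nu]/\sqrt h\le\E\bigl[\one_{\{\sigma^*<\nu\}}\,\xi_h\bigr],\qquad \xi_h=\E\bigl[A^0_{(\sigma^*+h)\wedge T}\bigm|\mathcal F_{\sigma^*}\bigr]/\sqrt h .
\]
By \eqref{eq:Abound}, $\xi_h\le Cw^*$. By \eqref{eq:decomp}, \eqref{eq:LS} and \eqref{eq:consistency}, $\xi_h\to\kappa^*k(0)$, which is zero if $z^*\notin\cO$. If $z^*\in F^\circ$ and $h$ is small, then $\sigma^*<\nu$ requires $S$ to travel a distance $\ell\sqrt h$ during $[\eta,\eta+h]$. By \eqref{eq:onestep} this has probability at most $C/\ell^2$. This completes the proof of \eqref{eq:twolimits}.

\emph{Step 3: the upper bound.} On $\{\hat\tau<\sigma^*<\infty\}$ we have $A^1_\nu\to A^1_{\sigma^*}>0$, so $(e^h_\nu-A^1_\nu/\sqrt h)^+$ eventually vanishes. The same is true on $\{\sigma^*=\infty\}$. On $\{\sigma^*<\hat\tau\}$ this variable is at most $c^*+|e^h_\nu-c^*|$. Now \eqref{eq:upper} and \eqref{eq:twolimits} give $\limsup_he^h(0,S_0)\le\cK$.

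\emph{Step 4: the lower bound.} Consider the event
\[
\Omega_F=\{\sigma^*<\hat\tau,\ z^*\in F^\circ,\ c^*>0\}.
\]
On this event $\alpha^*_->0$. By Proposition~\ref{prop:slopes}(i), there is a random $c_1>0$, independent of $h$ and $\ell$, such that
\[
u_t\ge c_1\operatorname{dist}((t,S_t),F)\quad\text{for all }t<\sigma^* .
\]
Indeed, the proposition covers the times close to $\sigma^*$, and $u_t$ is bounded away from zero at the other times.

If $c_1\ell>C_0w^*$, then \eqref{eq:apriori} gives $v^h_t<U_t$ at every date $t<\eta$, and hence $\nu\le\sigma^h$. Also $\nu<\hat\tau$ for small $h$. Using $e^h\ge-C_0\sqrt h\,w$ on the rest of the sample space, we obtain from \eqref{eq:lower}
\[
e^h(0,S_0)\ge\E\bigl[e^h_\nu;\ \Omega_F\cap\{c_1\ell>C_0w^*\}\cap\{\nu<\hat\tau\}\bigr]-C\sqrt h .
\]
Let $h\to0$, then $\ell\to\infty$, then $F\uparrow\cO$. By \eqref{eq:twolimits}, and since $c^*>0$ implies $z^*\in\cO$, we conclude that $\liminf_he^h(0,S_0)\ge\cK$.
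\end{proof}

\begin{remark}
We set $\cK=0$ when $u(0,S_0)=0$. The theorem shows that $2V^{h/4}_0-V^h_0=V_0+o(\sqrt h)$ in all cases. The term of order $\sqrt h$ can therefore be removed by extrapolation, without locating either stopping region.
\end{remark}

\section{Dependence of the correction on the penalty and the time horizon}\label{sec:dependence}
In this section $r>0$, and $G$ is non-negative and not identically zero on $(0,\infty)^d$. Let $D$ be the interior of $\{x\in(0,\infty)^d\colon G(x)=0\}$. We call the option \emph{out of the money} if $S_0\in D$.

Let $\theta$ be the exit time from $D$. Before $\theta$ we have $\beta=0$ and $d\Lambda=0$, so $A^0$ and $A^1$ are constant by \eqref{eq:LS}. Starting from $x\in D$ at time $t<T$, this gives
\begin{equation}\label{eq:otm}
v(t,x)=\E[V_{\theta\wedge T}]\le\delta\,\E[e^{-r(\theta\wedge T)}]<U(t,x).
\end{equation}

\subsection{Small penalties}
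\begin{theorem}\label{thm:sharp}
Under Assumption~\ref{ass}, let $r>0$, let $G\ge0$ not vanish identically on $(0,\infty)^d$, and let $S_0\in D$. For every $T$ there is $\delta_0>0$ such that $\cK>0$ whenever $0<\delta<\delta_0$. The error of the scheme then has exact order $\sqrt h$.
\end{theorem}
\begin{proof}
The boundary of the open convex set $D$ in $(0,\infty)^d$ is non-empty and has dimension $d-1$, so it contains a regular point $x_0$. Fix $t_0\in(0,T)$. Since $G$ is not affine near $x_0$, we have $J>0$.

Choose $\lambda$ so that Lemma~\ref{lem:barrier}(ii) applies with $a_\pm=0$ for all $\delta\le1$. As $u^\lambda\le\delta/\lambda$, its hypothesis holds when $\delta\le\lambda bJ/4$. Then $u^\lambda\le J|y_1|/4$ on $\cB_1$. Hence there is a neighbourhood $\mathcal N$ of $(t_0,x_0)$ in $(0,T)\times\partial D$ on which $u=0$ and $\kappa>0$.

By \eqref{eq:otm}, $v$ solves the backward equation of $S$ in $(0,T)\times D$, and $u$ is a smooth positive supersolution there. Hopf's boundary lemma shows that the slope of $u$ on the side of $D$ is positive at each point of $\mathcal N$.

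The segment from $S_0$ to $x_0$ meets $\partial D$ transversally. By the support theorem, $(\theta,S_\theta)\in\mathcal N$ with positive probability. On this event $\sigma^*=\theta<\hat\tau$ and $\alpha^*_-\kappa^*>0$, so Theorem~\ref{thm:main} gives $\cK>0$.
\end{proof}

\subsection{Cancellable call and put options}
Now let $d=1$, $\mu=r>0$, $\rho>0$, and $G(x)=(x-K)^+$ or $G(x)=(K-x)^+$. From either side of the strike, let $\theta$ denote the hitting time of $K$. Write $\bar v(s,x)$ for the price of the cancellable option with time $s$ to maturity, and $\bar v^A(s,x)$ for the American price. We assume
\[
\delta<\bar v^A(\infty,K),\qquad\text{and put}\quad T^*=\inf\{s\colon\bar v^A(s,K)=\delta\}.
\]
For the call the assumption reads $\delta<K$.

We recall the structure of these games; compare \cite{KK,KunitaSeko}. The function $\bar v^A(s,\cdot)$ is monotone and $1$-Lipschitz, so $\bar v^A(s,\cdot)-G$ is largest at $K$. Hence $\bar v=\bar v^A$ for $s\le T^*$, and $\bar v<G+\delta$ for $s<T^*$. The price $\bar v$ is non-decreasing in $s$, because the holder may exercise at the earlier maturity. Therefore $\bar v(s,K)=\delta$ for $s\ge T^*$.

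For $s\ge T^*$, let $a_-(s)$ and $a_+(s)$ be the rates at which $G+\delta-\bar v(s,\cdot)$ increases as $x$ leaves $K$, moving out of and into the money respectively. By Proposition~\ref{prop:slopes} they exist and $a_-+a_+\le1$. They are non-increasing in $s$. Put
\[
\bar c(a_-,a_+)=c\bigl(a_-,a_+,\tfrac12(1-a_--a_+)\bigr),\qquad \gamma=2r/\rho^2 ,
\]
and write $\cK_T$ for the coefficient with horizon $T$.

\begin{theorem}\label{thm:horizon}
Consider an out-of-the-money call or put with $\mu=r>0$ and $\delta<\bar v^A(\infty,K)$. Then
\begin{equation}\label{eq:KT}
\cK_T=\rho K\,\E\bigl[e^{-r\theta}\,\bar c\bigl(a_-(T-\theta),a_+(T-\theta)\bigr)\one_{\{\theta\le T-T^*\}}\bigr],
\end{equation}
and $\cK_T>0$ if and only if $T>T^*$. For the call,
\begin{equation}\label{eq:call}
\lim_{T\to\infty}\cK_T=\rho S_0\,\Psi(\delta/K).
\end{equation}
For the put,
\begin{equation}\label{eq:put}
\lim_{T\to\infty}\cK_T=\rho K\Bigl(\frac K{S_0}\Bigr)^{\gamma}\,\bar c\Bigl(\frac{\gamma\delta}K,\ \frac{\gamma}{1+\gamma}\bigl(y^{-1}-y^{\gamma}\bigr)\Bigr),
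\end{equation}
where $y\in(0,1)$ solves $y^{1+\gamma}+\gamma=(1+\gamma)(1+\delta/K)y$.
\end{theorem}
\begin{proof}
By \eqref{eq:otm} and the discussion above, $\sigma^*=\theta<\hat\tau$ if $\theta\le T-T^*$, and $\sigma^*=\infty$ otherwise. At $(t,K)$ we have $J=e^{-rt}\rho K$ and $\alpha_\pm=Ja_\pm(T-t)$. Homogeneity of $c$ gives \eqref{eq:KT}.

For $x\in D$, equation \eqref{eq:otm} reads
\begin{equation}\label{eq:rep}
\bar v(s,x)=\E_x\bigl[e^{-r\theta}\bar v(s-\theta,K)\one_{\{\theta<s\}}\bigr].
\end{equation}
As $s\to\infty$ this increases to $\delta\E_xe^{-r\theta}$, which is $\delta x/K$ for the call and $\delta(K/x)^\gamma$ for the put. Thus $a_-(s)\ge\delta/K$ for the call and $a_-(s)\ge\gamma\delta/K$ for the put.

For $s>T^*$, \eqref{eq:rep} also gives
\[
\bar v(s,x)-\bar v(T^*,x)\ge\E_x\bigl[e^{-r\theta}\bar v(s-\theta,K)\one_{\{T^*<\theta<s\}}\bigr].
\]
We have $\bar v(\cdot,K)>0$ on $(0,\infty)$. On compact subintervals of $(0,\infty)$, the inverse Gaussian density of $\theta$ is at least a positive multiple of $|x-K|$ for $x$ near $K$. It follows that $a_-(s)<a_-(T^*)$, and so $a_-(s)+a_+(s)<1$. By Proposition~\ref{prop:cell}, $\bar c(a_-(s),a_+(s))>0$ for all $s>T^*$. This proves the criterion for positivity.

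Next we show that the slopes converge. Let $s'>s>T^*$, and consider the value process with horizon $s'$ minus that with horizon $s$. While the difference is positive, the first process is above $L$ and the second is below $U$. By \eqref{eq:decomp} the difference is then a submartingale. It vanishes at $\theta$ if $\theta\le s-T^*$. Stopping at its first zero or at time $s-T^*$, and letting $s'\to\infty$, we get for all $x$
\[
0\le\bar v(\infty,x)-\bar v(s,x)\le\delta e^{-r(s-T^*)}\,\PP_x(\theta>s-T^*).
\]
Since $\PP_x(\theta>1)\le C|x-K|$ near $K$, the slopes $a_\pm(s)$ converge to the corresponding slopes $a_\pm(\infty)$ for $\bar v(\infty,\cdot)$.

For the call, $a_-(\infty)=\delta/K$. If the holder waits until maturity $s$, the writer's expected payment is
\[
x-\E_x\bigl[e^{-r\sigma}\bigl(\min(S_\sigma,K)-\delta\one_{\{\sigma<s\}}\bigr)\bigr].
\]
This is at least $x-K+\delta$ once $Ke^{-rs}\le K-\delta$. For such $s$ we have $\bar v(s,\cdot)=G+\delta$ on $[K,\infty)$. Hence $a_+(s)=0$, and $\bar c=\Psi(a_-(s))$ by Proposition~\ref{prop:onesided}. The concave function $\Psi$ is continuous on $(0,1)$, so dominated convergence in \eqref{eq:KT} gives \eqref{eq:call}.

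For the put, $a_-(\infty)=\gamma\delta/K$. The payoffs are bounded and $r>0$, so $\bar v(\infty,\cdot)$ is the perpetual price. By \cite{Kyprianou}, it equals $K-x$ for $x\le yK$, and
\[
\bar v(\infty,x)=\frac K{1+\gamma}\Bigl[\frac{\gamma x}{yK}+\Bigl(\frac x{yK}\Bigr)^{-\gamma}\Bigr]-x,\qquad yK\le x\le K .
\]
Differentiating at $K$ gives the value of $a_+(\infty)$ displayed in \eqref{eq:put}. Both limiting slopes are positive, and their sum is less than one by monotonicity. The concave function $c$ is continuous on $(0,\infty)^3$, and \eqref{eq:put} follows.
\end{proof}

\begin{remark}
The perpetual out-of-the-money call is worth $\delta S_0/K$. In the long-horizon limit, \eqref{eq:call} therefore says that discretisation acts, to first order, as an increase of the penalty by $\rho K\Psi(\delta/K)\sqrt h$. This increase does not depend on the interest rate.
\end{remark}

\section{A numerical example}\label{sec:example}
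The experiments in \cite{Martyr} use $r=0.06$, $\rho=0.4$, $K=100$, $\delta=5$, $S_0\in\{60,140\}$ and $M=1000$, with horizons up to $T=128$.

For the call with $S_0=140$ and $T\ge1$ we have $Ke^{-rT}\le K-\delta$. Immediate cancellation is then optimal and $\cK_T=0$. For the put with $S_0=60$ we have $S_0<yK\approx69.9$. Near the starting point $v=L$, which has strictly negative drift, so $\hat\tau=0$ and again $\cK_T=0$. In the two out-of-the-money cases, $\cK_T$ has a positive limit by Theorem~\ref{thm:horizon}.

To estimate this limit for the call, rewrite \eqref{eq:Psi} as
\[
\Psi(p)=\inf_{q\ge0}\bigl\{\E(R-q)^++p(q-\E R)\bigr\}.
\]
Since $\PP(Z>x)\le\PP(H>x)\le2\PP(Z>x)$ for $x\ge0$, the quantity $\E(R-q)^+$ lies between $2^{-1/2}$ and $2^{1/2}$ times $\E[((Z-q)^+)^2]$. Minimising the two resulting bounds gives $0.06<\Psi(0.05)<0.08$. By comparison, the rule $q=0$, which waits for the first date beyond the strike, costs $0.95\,\E R\approx0.55$ in the random walk problem. A correction based on the mean overshoot would thus be several times too large.

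With $S_0=60$ and $h=0.128$, the term $\rho S_0\Psi(\delta/K)\sqrt h$ lies between $0.5$ and $0.7$, against a perpetual price of $3$. This figure is only indicative. We have not bounded the remainder at a given $h$, and the computations in \cite{Martyr} also contain regression and sampling errors.

\section{Conclusion}
For cancellable options with convex piecewise affine payoffs and a constant penalty in a non-degenerate Black--Scholes market, backward induction with step $h$ on a finite horizon has error $\cK\sqrt h+o(\sqrt h)$. The coefficient is non-negative, and only cancellation on a kink of the payoff contributes to it. It is the expectation of one universal function of the local slopes, which Proposition~\ref{prop:onesided} evaluates in the one-sided case and bounds in general. For the out-of-the-money calls and puts of Theorem~\ref{thm:horizon}, the coefficient is positive beyond the critical horizon and has a positive limit as the horizon grows.

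\end{document}
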